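# Limits of Best-Response Learning against Converging Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

*This paper asks how well an agent can learn a best response to an adaptive opponent whose policy converges in probability, the class of opponents studied by Weinberg and Rosenschein. We consider finite two-player episodic stochastic games that are known to the learner, and we judge the policy actually played in each episode. We give a game in which no learner converges to a best response against the whole class, and we characterize the games in which some learner does. We then determine the optimal speed. Suppose that no policy is optimal against every opponent, and that the opponent's expected distance from its limit in episode $k$ is at most $k^{-\alpha}$, for a known $\alpha\in(0,1/2)$. Then the best worst-case loss bound has order $k^{-\kappa\alpha}$, where $\kappa$ depends only on the game. Repeated matrix games have $\kappa=1$, and the exponents that occur are exactly the rational numbers in $[1/2,1]$.*

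## 1. Introduction

An agent that shares its environment with other learners cannot expect them to be stationary, but it may hope that they settle down. Weinberg and Rosenschein [18] built their NSCP-learner on this hope. They allow an opponent to adapt to the play and to keep changing forever, provided that its strategy converges in probability to an unknown limit. Their goal is a policy that converges to a best response to that limit.

We determine how far such a guarantee can go in two-player episodic games, when the opponent may revise its strategy in every round.

- The guarantee is unattainable in general, by any algorithm. This remains true for every discount factor and every fixed interval between revisions (Theorem 1).
- It is attainable exactly in the games that we call *self-revealing* (Theorem 2).
- If the opponent converges in expectation at a known rate $k^{-\alpha}$, with $0<\alpha<1/2$, it is attainable in every episodic game. Unless one policy is always optimal, the best rate is $k^{-\kappa\alpha}$, with upper and lower bounds that match up to constants (Theorem 3).
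- The possible values of $\kappa$ are precisely the rationals in $[1/2,1]$ (Theorem 4). In the worst games, the learner's loss is the square root of the opponent's deviation.

The lower bounds apply to the more general framework of [18], of which our games are special cases. The upper bounds assume that the game is known. Their constants depend on the game, and we make no claim of computational efficiency.

### 1.1. Best-Response Learning against Changing Opponents

Bowling and Veloso [3] proposed convergence to a best response against converging opponents as a basic requirement. AWESOME [5] meets it in repeated games when the opponents are eventually stationary. Related guarantees exist for continuous games [9] and stochastic games [14, 17, 19]. They concern opponents that are stationary or converge along almost every play, and they do not determine how the learner's best rate depends on the opponent's.

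Our lower bounds start from an idea used to attack bandit algorithms by Jun et al. [10] and by Liu and Shroff [11]: an adversary who sees the learner's move needs to falsify only the rare exploratory moves. Work on corruption, including its extension to reinforcement learning [13], compares cumulative regret with a total budget. Here both the deviation and the loss are measured in each episode. Per-episode guarantees for stationary environments appear in [12]. Fiegel et al. [6] show that such guarantees can be costlier than averaged ones in uncoupled equilibrium learning.

The quantity that determines $\kappa$ is the decision-estimation coefficient of Foster et al. [7], taken with total variation distance. The closest general theory is that of Chen and Rakhlin [4], who bound regret and the quality of a final recommendation when the adversary is constrained after every history. Our opponent is constrained only in expectation, so it may behave arbitrarily on unlikely histories, and our learner must play well in every episode. We know of no earlier matching bounds for this problem. The infinite set of exponents contrasts with the four regret classes of finite partial monitoring [1].

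Our self-revealing condition is related to the self-identifiability of Slivkins, Xu and Zuo [15]. Theirs characterizes the success of the greedy algorithm in stationary problems, whereas ours characterizes the existence of any successful algorithm. The learner in Theorem 2 borrows the test-and-redraw idea of Foster and Young [8]. The use of real algebraic geometry to obtain rational exponents in stochastic games goes back to Bewley and Kohlberg [2].

## 2. Theoretical Framework and Definitions

**Definition 1** *An* episodic game *is a finite two-player stochastic game whose states are divided into layers $S_1=\{s_0\},S_2,\dots,S_H$. Transitions lead from each layer to the next, and from $S_H$ back to $s_0$. Action sets may depend on the state, and both players observe all states and actions. An* episode *is one pass through the layers. Its* return *is the learner's discounted reward during the pass, normalized to lie in $[0,1]$.*

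Against a stationary opponent, maximizing total discounted reward amounts to maximizing the expected return of each episode. The opponent's rewards play no role, so all our examples may be taken to be zero-sum.

**Definition 2** *A* strategy rule *$y$ assigns a mixed action $y(s)$ of the opponent to each state. The set of rules is $Y$, with distance $|y-z|=\sum_s\|y(s)-z(s)\|_1$. In round $t$, an* opponent *chooses a rule $\pi_t$, using private randomness and the history up to the current state $s_t$. It draws its action from $\pi_t(s_t)$.*

**Definition 3** *A* plan *is a deterministic strategy of the learner for one episode. The finite set of plans is $X$, and $N=|X|$. A* learner *privately draws a plan $x_k$ at the start of episode $k$, on the basis of the past.*

Every learning algorithm has this form, since the coins for an episode can be tossed in advance. An opponent may be designed for a particular algorithm, but it does not see the algorithm's coins.

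Let $P(x,y)$ be the distribution of the trajectory of states and actions when plan $x$ meets rule $y$. Let $V(x,y)$ be the expected return. Both are polynomial in $y$. Put

$$\Delta(x,y)=\max_{x'}V(x',y)-V(x,y),\qquad T(x;y,z)=\|P(x,y)-P(x,z)\|_1\le 2 .$$

We extend $\Delta$ and $T$ linearly to nonnegative vectors $p$ indexed by $X$. A *mixture* is such a vector with total mass $|p|=1$.

**Definition 4** *For $y\in Y$, let $D_k$ be the sum of $|\pi_t-y|$ over the rounds of episode $k$. In its play against a given learner, the opponent* has limit $y$ *if $E[D_k]\to0$. It* has rate $\alpha$ *if $E[D_k]\le k^{-\alpha}$ for all $k$. The learner's* loss *in episode $k$ is $R_k=E[\Delta(x_k,y)]$.*

Distances are bounded, so having limit $y$ means that $\pi_t\to y$ in probability. This is Definition 9 of [18].

We will use two inequalities. Since $|V(x,y)-V(x,z)|\le T(x;y,z)/2$, a plan $x_z$ that is optimal against $z$ satisfies

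$$\Delta(x_z,y)\le\max_x T(x;y,z).\tag{1}$$

Next, let $\mu_z(s)$ be the probability of visiting $s$ when $x$ meets $z$. Then

$$\sum_s\mu_z(s)\,\|z(s)-y(s)\|_1\le 2H\,T(x;y,z).\tag{2}$$

Indeed, each term is at most $\|\mu_z(s)z(s)-\mu_y(s)y(s)\|_1+|\mu_y(s)-\mu_z(s)|$. Summed over one layer, each of these two expressions is a distance between marginals of $P(x,z)$ and $P(x,y)$, and so is at most $T(x;y,z)$.

## 3. Best-Response Learning for Policies with a Limit

In this section we describe what a learner can observe and what an opponent can hide. We then identify the games in which $R_k\to0$ can be guaranteed.

### 3.1. Modeling the Opponent

Suppose that, in a fixed block of $m$ episodes, the learner draws plans independently from a mixture $p$ chosen at the start of the block. Let $\hat F$ be the empirical distribution of the pairs (plan, trajectory). Let $F(p,z)$ be the distribution of such a pair against $z$. The *fitted rule* $\hat z$ minimizes $\|\hat F-F(p,z)\|_1$ over $z\in Y$. Let $M$ be the number of possible pairs.

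**Lemma 1** *With the maximum taken over the block,*
$$E[T(p;\hat z,y)]\le 2\max_k E[D_k]+2\sqrt{M/m}.$$

**Proof:** Condition on the past before episode $k$. Couple this episode with one in which the same plan meets $y$, coupling the opponent's actions maximally while the trajectories agree. The trajectories differ with conditional probability at most $E[D_k\mid\text{past}]/2$. Hence the conditional distribution of the $k$-th pair is within $\ell_1$ distance $E[D_k\mid\text{past}]$ of $F(p,y)$.

The indicator vectors of the pairs, minus their conditional means, are martingale differences with expected squared Euclidean norm at most 1. Their average therefore has expected $\ell_1$ norm at most $\sqrt{M/m}$. Thus $E\|\hat F-F(p,y)\|_1\le\max_kE[D_k]+\sqrt{M/m}$. Finally, by the choice of $\hat z$,
$$T(p;\hat z,y)=\|F(p,\hat z)-F(p,y)\|_1\le2\|\hat F-F(p,y)\|_1.\qquad\blacksquare$$

### 3.2. Disguised Opponents

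**Lemma 2** *Fix a learner, rules $y,z$, a number $q\in[0,1]$, and $K\in\{1,2,\dots,\infty\}$. Let $p_k$ be the distribution of $x_k$ against the stationary opponent $z$. There is an opponent that plays $y$ from episode $K$ on and for which, relative to $y$,*
$$E[D_k]\le 2Hq\,T(p_k;y,z)\ \text{ for all }k,\qquad R_k\ge q\,\Delta(p_k,y)\ \text{ for all }k\le K.$$

**Proof:** The opponent tosses one coin. With probability $1-q$ it always plays $y$. Otherwise, in every round before episode $K$, it uses the rule that equals $z$ at the current state and $y$ at all other states. On this event the play before episode $K$ is distributed as it is against $z$, so $x_k$ has distribution $p_k$ for $k\le K$. This gives the second bound, and (2) gives the first. $\blacksquare$

The simplest application is the *door game*. In the first round the learner chooses Stay or Enter. Stay returns $1/2$. Enter leads to a state where the opponent picks a bit, and this bit is the return. All other moves are forced. Let $z$ and $y$ be the rules that pick 1 with probability $1/4$ and $3/4$, respectively.

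In [18] the opponent revises its rule only once in each *epoch* of $L$ rounds. To accommodate this, take $H=2L$ and place the opponent's choice in round $L+1$.

**Theorem 1** *In the door game, for any discount factor and epoch length, every learner with $R_k\to0$ against the stationary opponent $z$ has $R_k\to1/4$ against some opponent with limit $y$. The two opponents produce the same distribution of play.*

**Proof:** Let $e_k$ be the probability of Enter in episode $k$ against $z$. The loss is $e_k/4$, so $e_k\to0$. The second opponent uses $z$ in the second epoch of each episode in which the learner has entered, and $y$ at all other times. The distribution of play is unchanged. Relative to $y$, we have $E[D_k]=Le_k\to0$ and $R_k=(1-e_k)/4$. $\blacksquare$

If such a learner's opponent model and Q-values are correct in the limit against $z$, they converge to the wrong values against the second opponent. Trying every joint action infinitely often does not help. Thus the guarantees stated in [18] cannot all hold for the class defined there. The proof of Lemma 3 in [18] treats convergence in probability as convergence with probability 1, and Theorem 1 exploits the difference. It makes no claim about the narrower class of almost surely converging opponents.

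### 3.3. Self-Revealing Games

Call two plans *equivalent* if they have the same expected return against every rule. For an equivalence class $\mathcal E$, let $O_{\mathcal E}$ be the set of rules whose optimal plans are exactly those of $\mathcal E$. Let $K_{\mathcal E}$ be its closure, and let $u_{\mathcal E}$ be the uniform mixture on $\mathcal E$. Distinct polynomial functions on $Y$ differ on a dense open subset, so the sets $K_{\mathcal E}$ cover $Y$.

**Definition 5** *A game is* self-revealing *if, for every class $\mathcal E$, every $z\in K_{\mathcal E}$ and every $y\in Y$,*
$$T(u_{\mathcal E};y,z)=0\ \Longrightarrow\ \Delta(u_{\mathcal E},y)=0 .$$

In words, changing $z$ at states that $\mathcal E$ never reaches against $z$ cannot make $\mathcal E$ suboptimal. Repeated matrix games are self-revealing, and the door game is not.

**Theorem 2** *A known episodic game admits a learner with $R_k\to0$ against every opponent that has a limit if and only if it is self-revealing.*

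**Proof:** *Sufficiency.* Consider only classes with $K_{\mathcal E}\ne\emptyset$, and put
$$f_{\mathcal E}(y)=\tfrac12\min_{z\in K_{\mathcal E}}T(u_{\mathcal E};y,z).$$
In its $i$-th block, of $i$ episodes, the learner plays $u_{\mathcal E_i}$ and computes the fitted rule $\hat z_i$. With probability $f_{\mathcal E_i}(\hat z_i)$ it draws $\mathcal E_{i+1}$ uniformly. Otherwise it keeps $\mathcal E_i$.

Let $y$ be the opponent's limit, and call $\mathcal E$ *good* if $f_{\mathcal E}(y)=0$. A good class exists because the $K_{\mathcal E}$ cover $Y$. Good classes are optimal against $y$ by Definition 5. If all classes are good we are done. Otherwise let $f>0$ be the least value of $f_{\mathcal E}(y)$ over the bad classes. By the triangle inequality and Lemma 1,
$$\eta_i:=E\,|f_{\mathcal E_i}(\hat z_i)-f_{\mathcal E_i}(y)|\to0 .$$
A new draw is good with probability at least $1/N$. So the probability $q_i$ that $\mathcal E_i$ is bad satisfies $q_{i+1}\le(1-f/N)q_i+\eta_i$. Hence $q_i\to0$ and $R_k\to0$.

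*Necessity.* Suppose that a successful learner exists and that $\mathcal E,z,y$ violate Definition 5. Choose $z_j\in O_{\mathcal E}$ with $z_j\to z$. We construct an opponent $B$ that plays $z_1,z_2,\dots$ in turn, switching at random episodes chosen independently of the play. Each switching time will have finitely many possible values. Let $B_j$ be the opponent that stops switching once it reaches $z_j$.

Suppose $B_j$ has been defined. It has limit $z_j$, so $\Pr(x_k\notin\mathcal E)\to0$ against it. Choose $k_j$, later than all its possible switching times, such that this probability is at most $1/j$ for $k\ge k_j$. For the same reason we can choose $k_j=t_1<t_2<\dots<t_{j+1}$ successively so that the following holds: if $B_j$ is modified to switch to $z_{j+1}$ at episode $t_i$, then $\Pr(x_k\notin\mathcal E)\le1/j$ for all $k\ge t_{i+1}$.

Let $B_{j+1}$ make this switch at a uniformly chosen one of $t_1,\dots,t_j$. Any $k$ lies in at most one interval $[t_i,t_{i+1})$. Hence $\Pr(x_k\notin\mathcal E)\le2/j$ against $B_{j+1}$ for all $k\ge k_j$. Since $B$ agrees with $B_{j+1}$ before episode $k_{j+1}$, we get $\Pr(x_k\notin\mathcal E)\to0$ against $B$.

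Now replace each rule of $B$ by $y$ at every state except the current one. The play is unchanged. By (2), in an episode with plan $x$ in which $B$ uses $z_j$, the expected deviation from $y$ is at most $2H\,T(x;y,z_j)$. This is always bounded, and for $x\in\mathcal E$ it equals $2H\,T(x;z,z_j)$, which tends to 0. So the new opponent has limit $y$. But $R_k\to\Delta(u_{\mathcal E},y)>0$, a contradiction. $\blacksquare$

## 4. The Optimal Rate of Best-Response Learning

We now bound the opponent's speed of convergence. The lower bound in this section uses opponents that become stationary at a fixed time, so it does not depend on the distinction between modes of convergence.

**Theorem 3** *Consider an episodic game in which no plan is optimal against every rule. There is a rational $\kappa\in[1/2,1]$, depending only on the game, such that for every $\alpha\in(0,1/2)$ there are $c,C>0$ with the following properties.*

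*(a) Some learner that knows the game and $\alpha$ has $R_k\le Ck^{-\kappa\alpha}$ for all $k$, against every opponent of rate $\alpha$.*

*(b) For every learner there are infinitely many $k$ such that $R_k\ge ck^{-\kappa\alpha}$ against some opponent of rate $\alpha$ that plays its limit from episode $k$ on.*

### 4.1. The Exponent of a Game

For $\gamma\ge0$ and $\delta\in(0,1]$, with $p$ ranging over mixtures, define

$$d(\gamma)=\max_{z}\min_{p}\max_{y}\,\big[\Delta(p,y)-\gamma T(p;y,z)\big],\qquad \varphi(\delta)=\inf_{\gamma\ge0}\,[d(\gamma)+\gamma\delta].$$

The function $d$ is nonincreasing. Taking $y=z$ shows that it is nonnegative.

**Lemma 3** *Under the assumption of Theorem 3, $d(0)>0$, and $\varphi(\delta)=(c_0+o(1))\,\delta^\kappa$ as $\delta\to0$, for some $c_0>0$ and some rational $\kappa\in[1/2,1]$.*

**Proof:** If $d(0)=0$, some mixture has zero loss against all rules, and so does each plan in its support. Thus $d(0)>0$. Since $d(\gamma)+2\gamma\ge d(0)$, we have $\varphi(\delta)\ge d(0)\delta/2$.

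Given $z$, let $p$ play uniformly with probability $\varepsilon$ and play $x_z$ otherwise. By (1), $\Delta(p,y)\le\varepsilon+(N/\varepsilon)T(p;y,z)$. So $d(N/\varepsilon)\le\varepsilon$, and $\varepsilon=\sqrt\delta$ gives $\varphi(\delta)\le(N+1)\sqrt\delta$.

We use two standard facts (see [16]). A function defined by a first-order formula in polynomial inequalities over the reals is semialgebraic. A positive semialgebraic function on $(0,1]$ is asymptotic at 0 to $c_0\delta^\kappa$, with $c_0>0$ and $\kappa$ rational. These facts apply to $\varphi$, and the two bounds above place $\kappa$ in $[1/2,1]$. $\blacksquare$

### 4.2. The Lower Bound

**Proof of Theorem 3(b):** Write $\delta_k=k^{-\alpha}$. Let $W_k$ be the supremum of $R_k$ over the opponents of rate $\alpha$ that play their limit from episode $k$ on.

Suppose first that $\kappa=1$. Take any $z$, and choose $y$ with $\Delta(p_k,y)\ge d(0)$. Lemma 2, with $K=k$ and $q=\delta_k/(4H)$, gives an opponent of rate $\alpha$ with $R_k\ge d(0)\delta_k/(4H)$.

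Now let $\kappa<1$, and suppose that $W_k\le c\,\delta_k^\kappa$ for all large $k$. The sequence $\delta_k^{\kappa-1}$ increases to infinity. So for every sufficiently large $k$, putting $\lambda=c\,\delta_k^{\kappa-1}$, we have
$$W_j\le\lambda\delta_j\quad\text{for all } j\le k.$$

Fix $z$, and let $p_j$ be as in Lemma 2. We build one mixture that accounts for all of the learner's exploration up to episode $k$. For each plan $x$, let $j(x)\le k$ maximize $p_j(x)/\delta_j$, and put $\theta_x=\delta_k/\delta_{j(x)}\le1$. Define
$$p=\frac1N\sum_x\big[\theta_x\,p_{j(x)}+(1-\theta_x)\,p_k\big].$$
Then $p_j\le N(\delta_j/\delta_k)\,p$ coordinatewise, for all $j\le k$.

Given any $y$, let
$$q=\frac{\delta_k}{\delta_k+2HN\,T(p;y,z)} .$$
Then $2Hq\,T(p_j;y,z)\le\delta_j$ for all $j\le k$. So the opponent of Lemma 2 has rate $\alpha$ for every $K\le k$. Taking $K=j$ gives $q\Delta(p_j,y)\le W_j\le\lambda\delta_j$. By the definition of $p$, it follows that $q\Delta(p,y)\le2\lambda\delta_k$, that is,
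$$\Delta(p,y)\le2\lambda\delta_k+4HN\lambda\,T(p;y,z).$$

The rule $z$ was arbitrary, and $p$ does not depend on $y$. Hence $d(4HN\lambda)\le2\lambda\delta_k$, and $\varphi(\delta_k)\le(2+4HN)\,c\,\delta_k^\kappa$. This contradicts Lemma 3 if $c<c_0/(2+4HN)$. $\blacksquare$

### 4.3. Learner Skeleton

It is not enough to fit a rule and play the mixture recommended by $d(\gamma)$. The fit may rest on rarely played plans, whose outcomes are cheap to falsify. Our learner therefore limits how fast the weight of a plan can grow, and gives the remaining weight to a previously checked *baseline* mixture $b$.

Phase $r$ consists of the episodes $2^r\le k<2^{r+1}$. Fix $C_0$ such that $\varphi(\delta)<C_0\delta^\kappa$ on $(0,1]$. In phase $r$, set
$$\delta=2^{-r\alpha},\qquad\gamma=C_0\delta^{\kappa-1},\qquad J=\lceil4N\log_2(2/\delta)\rceil .$$
Some $\gamma'$ has $d(\gamma')+\gamma'\delta\le\gamma\delta$. Then $\gamma'\le\gamma$, and so $d(\gamma)\le\gamma\delta$.

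For a nonnegative vector $v$ on $X$, define its *risk* at $z$ as
$$\rho(v,z)=\max_{y'\in Y}\,\big[\Delta(v,y')/\gamma-T(v;y',z)\big].$$
The risk is convex and positively homogeneous in $v$, and it satisfies
$$0\le\Delta(v,z)\le\gamma\rho(v,z),\qquad|\rho(v,z)-\rho(v,z')|\le T(v;z,z').\tag{3}$$
Since $d(\gamma)\le\gamma\delta$, each $z$ has a mixture $p[z]$ with $\rho(p[z],z)\le\delta$.

Divide the phase into stages $0,\dots,J$ whose lengths differ by at most one. Because $\alpha<1/2$, every stage has at least $M/\delta^2$ episodes once $r$ is large. The learner plays arbitrarily before then, and starts with an arbitrary baseline. Each later phase runs as follows, where $p+\delta$ means that $\delta$ is added to each coordinate.

1. Set $p_0=b$.
2. For $j=0$ to $J$:

   (a) Play $p_j$ throughout stage $j$, and compute the fitted rule $z_j$. If $j=0$, set $\theta=\delta+\rho(b,z_0)$.

   (b) Call a vector $v\ge0$ *admissible* if $|v|\le1$, $\ v\le2N(p_j+\delta)$, and $\rho(v,z_j)\le\theta$.

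   (c) For each plan $x$, choose an admissible $v_x$ that maximizes the coordinate $v_x(x)$.

   (d) Set $p_{j+1}=\frac1N\sum_x\big[v_x+(1-|v_x|)\,b\big]$.

   (e) Call the stage *successful* if $p[z_j]\le2N(p_j+\delta)$.
3. If at least half of the stages $1,\dots,J$ were successful, replace $b$ by the average of their mixtures $p[z_j]$. Otherwise keep $b$.

The admissible set is compact and contains 0, so step (c) is well defined.

### 4.4. The Upper Bound

Fix an opponent with rate $\alpha$ and limit $y$. Within a phase, let
$$e_j=T(p_j+\delta;z_j,y),\qquad \bar e=\frac1J\sum_{j=0}^Je_j .$$
By Lemma 1, $E[e_j]\le(2N+4)\delta$. By (3),
$$|\rho(v,z_j)-\rho(v,y)|\le2Ne_j\quad\text{whenever }0\le v\le2N(p_j+\delta).\tag{4}$$

The opponent can prevent the baseline from being replaced. The next lemma shows that this requires fitting errors comparable to the risk of the old baseline.

**Lemma 4** *The baseline $b'$ at the end of a phase satisfies $\rho(b',y)\le\delta+24N^2\bar e+e_0$, whatever the baseline at its start.*

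**Proof:** In a successful stage, (4) gives $\rho(p[z_j],y)\le\delta+2Ne_j$. If the baseline is replaced, convexity therefore gives $\rho(b',y)\le\delta+4N\bar e$.

Suppose instead that more than $J/2$ of the stages $1,\dots,J$ are unsuccessful. Let $n_j(x)$ be the maximum found in step (c) of stage $j$, and let
$$\Psi_j=\sum_x\ln(n_j(x)+\delta)\ \in\ [N\ln\delta,\ N\ln2].$$

Let $j\ge1$, and let $v_x$ be a vector chosen in stage $j-1$. Step (d) gives $v_x\le Np_j$, and in particular $n_{j-1}(x)\le Np_j(x)$. Applying (4) in both stages,
$$\rho(v_x,z_j)\le\theta(1+\xi_j),\qquad\text{where }\xi_j=2N(e_{j-1}+e_j)/\theta .$$
So $v_x/(1+\xi_j)$ is admissible in stage $j$. Consequently no term of $\Psi$ falls by more than $\ln(1+\xi_j)\le\xi_j$.

If stage $j$ is unsuccessful, take the largest multiple of $p[z_j]$ that is at most $2N(p_j+\delta)$. Its mass is less than 1 and its risk at $z_j$ is at most $\delta\le\theta$, so it is admissible. At a coordinate $x$ where the constraint is tight,
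$$n_j(x)\ge2N(p_j(x)+\delta)\ge2(n_{j-1}(x)+\delta).$$
Thus one term of $\Psi$ rises by at least $\ln2$.

Summing over the stages, and using $\sum_j\xi_j\le4NJ\bar e/\theta$, we obtain
$$\frac J2\ln2-\frac{4N^2J\bar e}{\theta}\ \le\ \Psi_J-\Psi_0\ \le\ N\ln\frac2\delta\ \le\ \frac J4\ln2 .$$
Hence $\theta\le24N^2\bar e$. Finally, $b'=b=p_0$, so (3) gives $\rho(b',y)\le\rho(b,z_0)+e_0\le\theta+e_0$. $\blacksquare$

**Proof of Theorem 3(a):** Lemma 4 gives $E[\rho(b',y)]=O(\delta)$. In the next phase, $\gamma$ is no smaller, so risks are no larger, and $\delta$ shrinks by the constant factor $2^{-\alpha}$. Thus $E[\rho(b,y)]=O(\delta)$ at the start of every sufficiently late phase, with a constant that depends only on $N$ and $\alpha$.

By (3), $\theta\le\delta+\rho(b,y)+e_0$, so $E[\theta]=O(\delta)$. By (3), (4) and step (d),
$$\Delta(p_0,y)\le\gamma\rho(b,y),\qquad\Delta(p_{j+1},y)\le\gamma\,\big[\theta+2Ne_j+\rho(b,y)\big].$$
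Every episode $k$ of the phase therefore has $R_k=O(\gamma\delta)=O(k^{-\kappa\alpha})$. The finitely many earlier episodes are absorbed into $C$. $\blacksquare$

## 5. Examples of Games with Every Exponent

**Theorem 4** *Every rational number in $[1/2,1]$ is the exponent $\kappa$ of some episodic game. Repeated matrix games in which no action is always optimal have $\kappa=1$, and the door game has $\kappa=1/2$.*

The proof occupies the rest of this section.

### 5.1. The Endpoints

In a repeated matrix game, $T(x;y,z)=|y-z|$ for every $x$. By (1), $d(1)=0$. Hence $\varphi(\delta)\le\delta$ and $\kappa=1$.

In the door game, suppose $p$ enters with probability $e$. The rules $z,y$ of Theorem 1 show that the inner maximum in $d(\gamma)$ is at least
$$\max\{e/4,\ (1-e)/4-\gamma e\}\ge1/(8+16\gamma).$$
Hence $\varphi(\delta)=\Omega(\sqrt\delta)$ and $\kappa=1/2$.

### 5.2. A Chain of Gates

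Any rational in $(1/2,1)$ equals $(\nu+1)/(2\nu+1)$ for some rational $\nu>0$. Write $\nu=n-2+l/a$, with integers $n\ge2$ and $1\le l\le a$. We construct a game with
$$d(\gamma)=\Theta(\gamma^{-1-1/\nu})\quad\text{as }\gamma\to\infty.\tag{5}$$
Minimizing $d(\gamma)+\gamma\delta$ then gives $\kappa=(\nu+1)/(2\nu+1)$. The game is designed so that, whenever an amount $g$ could be gained by inspecting a rarely visited state, that state is visited anyway with probability at least of order $g^\nu$.

We describe the game in terms of costs. Rescaling them into returns in $[0,1]$ does not affect (5). There is a root, a toll state, and gates $2,\dots,n$. The toll is in layer 2 and gate $i$ is in layer $i$. All paths are padded with forced, costless moves.

- The opponent picks bits $(U_1,Q_1,\dots,Q_a)$ at the root, a bit $W$ at the toll, and a bit $U_i$ at gate $i$. Lower-case letters denote their means. We set $Q_0=1$.
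- At the toll the learner pays $8W$.
- At gate $i$ it pays $4U_i$. It continues to gate $i+1$ if $U_i=1$ and $i<n$.

The expected cost from gate $i$ is $4C_i$, where $C_i=u_i(1+C_{i+1})$ and $C_{n+1}=0$. Thus $u_i\le C_i\le nu_i$.

The learner has a choice only at the root. Each of its actions has a pair $(h,h')$ of functions of the root bits. It pays $h'$, moves to the toll with probability $(2+h)/8$, and moves to gate 2 with probability $U_1/4$. The action *enter $i$*, for $2\le i\le n$, has $h=h'=0$ and leads to gate $i$ with a further probability $1/4$. With the remaining probability there is no further cost. The other actions, called *stay actions*, have the pairs
$$(0,Q_a);\qquad(2Q_{j-1},-Q_j),\ 1\le j\le a;\qquad(-Q_{j-1},2Q_j),\ 1\le j\le l;\qquad(0,\,2U_1-Q_l).$$

Let $f_x$ be the expected cost of action $x$, less the common term $2w+u_1C_2$. For *enter $i$* this is $C_i$. For the stay actions it is, respectively,
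$$q_a,\qquad2wq_{j-1}-q_j,\qquad2q_j-wq_{j-1},\qquad2u_1-q_l .$$

### 5.3. The Upper Bound in (5)

Fix $z$ and an optimal action $x^*$ against it. Let $g=\max\{0,f_{x^*}(z)\}\le1$, and abbreviate $T(x)=T(x;y,z)$. We claim that, for a constant $A$ depending only on the game,
$$|f_x(y)-f_x(z)|\le A\,T(x')\quad\text{if $x$ is a stay action or $x=x'$,}\tag{6}$$
$$|f_x(y)-f_x(z)|\le A\,g^{-\nu}\,T(x')\quad\text{for all $x,x'$, if $g>0$.}\tag{7}$$

For stay actions, (6) follows from (2), since every action visits the root and reaches the toll with probability at least $1/8$. For *enter $i$*, the recursion for $C_i$ gives
$$|C_i(y)-C_i(z)|\le n\sum_{j\ge i}u_i(z)\cdots u_{j-1}(z)\,|u_j(y)-u_j(z)| .$$
Against $z$, this action reaches gate $j$ with probability at least $u_i(z)\cdots u_{j-1}(z)/4$, so (2) applies again.

If $g>0$, all the costs $f_x(z)$ are at least $g$. Under $z$ we then have
$$u_i\ge g/n\ \ (i\ge2),\qquad g\le q_a\le(2w)^a,\qquad2u_1\ge q_l\ge(w/2)^l .$$
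So every action reaches every gate with probability at least $u_1\cdots u_{n-1}/4=\Omega(g^\nu)$. Now (2) gives (7).

Let $\gamma$ be large. Using (6) for $x^*$ and for the stay actions,
$$\Delta(x^*,y)\le2A\,T(x^*)+\sum_i\big(g-C_i(y)\big)_+ .\tag{8}$$
If $g=0$, this gives $\Delta(x^*,y)\le\gamma T(x^*)$ for all $y$. If $g>0$ and $2Ag^{-\nu}\le\gamma$, the same bound follows from (7). In both cases $z$ contributes nothing to $d(\gamma)$.

It remains to treat $0<g<(2A/\gamma)^{1/\nu}$. Let $p$ play *enter $i$* with probability
$$\varepsilon_i=\frac{2Ag}{\gamma\,C_i(z)}\le\frac{2A}\gamma ,$$
and play $x^*$ otherwise. Write $T_i$ for $T(\textit{enter }i)$. Since $C_i(z)\ge g$, (6) gives
$$\big(g-C_i(y)\big)_+\le\frac g{C_i(z)}\,|C_i(z)-C_i(y)|\le\frac\gamma2\,\varepsilon_iT_i .$$
Also by (6),
$$\Delta(p,y)-\Delta(x^*,y)=\sum_i\varepsilon_i\big(C_i(y)-f_{x^*}(y)\big)\le\sum_i\varepsilon_i\big(C_i(z)+AT_i+AT(x^*)\big).$$
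For large $\gamma$ we have $\sum_i\varepsilon_i\le1/2$ and $\gamma\ge6A$. Combining the last two displays with (8),
$$\Delta(p,y)\le\frac{2Ang}\gamma+3A\,T(x^*)+\Big(\frac\gamma2+A\Big)\sum_i\varepsilon_iT_i\ \le\ \frac{2Ang}\gamma+\gamma\,T(p;y,z).$$
Since $g<(2A/\gamma)^{1/\nu}$, this proves $d(\gamma)=O(\gamma^{-1-1/\nu})$.

### 5.4. The Lower Bound in (5)

For large $\gamma$, define $g$ by $2^n\gamma g^\nu=1/4$. Let $z$ use independent bits with
$$w=g^{1/a},\qquad q_j=w^j,\qquad u_1=w^l,\qquad u_2=\dots=u_n=2g .$$
Let $y$ be the same rule, except that $u_n=0$.

Against $z$, the least value of $f_x$ is $g$, and each enter action has $f_x\ge2g$. Against $y$, *enter $n$* has $f_x=0$, and each stay action has $f_x\ge g$.

The distance $T(x;y,z)$ is $4g$ times the probability of reaching gate $n$. It is therefore at most $4g$ for enter actions, and at most $2^ng^{\nu+1}=g/(4\gamma)$ for stay actions.

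Suppose $p$ enters with total probability $e$. Evaluating the inner maximum in $d(\gamma)$ at $z$ and at $y$ shows that it is at least
$$g\cdot\max\{e,\ 1-e-4\gamma e-\tfrac14\}\ \ge\ \frac g{16\gamma}.$$
(If $e<1/(16\gamma)$, the second entry is at least $7/16$.) Hence $d(\gamma)=\Omega(\gamma^{-1-1/\nu})$. This proves (5) and Theorem 4. $\blacksquare$

## 6. Best-Response under Other Criteria: a Discussion

The learner of Theorem 3 is told $\alpha$, and some such information is necessary. Suppose a learner in the door game has loss $O(k^{-\theta})$ against the stationary rule $z$, where $\theta>0$. Lemma 2, with $K=\infty$ and a small constant $q$, gives an opponent of rate $\theta$ against which $\liminf R_k\ge q/4$. In particular, a learner that attains the optimal rate for $\alpha$ fails to converge against some opponent of rate $\alpha/2$.

Our lower bounds come from the requirement that the learner's own play converge. They do not extend to average loss. Let the learner play uniformly in the first $\lceil2^{2r/3}\rceil$ episodes of phase $r$, and then best-respond to the fitted rule for the rest of the phase. By (1) and Lemma 1, its loss in the rest of the phase is $O(\max_kE[D_k]+2^{-r/3})$, with the maximum taken over the phase. So in every known episodic game its average loss tends to 0 against every opponent with a limit. Against opponents of rate $\alpha\le1/3$, its average loss over $K$ episodes is $O(K^{-\alpha})$.

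This learner explores with certainty at fixed times, which leaves the opponent no unlikely event in which to hide. For the same reason, its policy never settles on a best response.

## 7. Conclusions and Future Work

We showed that no algorithm converges to a best response, in every stochastic game, against all adaptive opponents that converge in probability. For known two-player episodic games, we characterized when this is possible. We also found the optimal rate against opponents with a known rate $\alpha<1/2$, and showed that the resulting exponents fill the rationals in $[1/2,1]$.

Several cases remain open. For $\alpha\ge1/2$, the proof of Theorem 3(b) still applies, but sampling noise is no longer negligible and we have no matching learner. Our upper bounds also do not cover games without restarts, where an opponent can move the play to unfamiliar states and keep it there. Finally, our learner works with the full set of plans, and we do not know whether the optimal rate can be attained with constants and running time polynomial in the size of the game.
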